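\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{A Single MDS Code Attains the Cut-Set Region for Exact Broadcast Repair of Partial Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact repair in a wireless caching system in which any $k$ of $n$ nodes recover a file, every node may lose an arbitrary set of its $\alpha$ symbols, and all nodes, damaged or not, may broadcast. We prove that one linear MDS array code attains the entire cut-set region for all loss patterns simultaneously. Over large fields there is no overhead when losses and transmissions come in packets whose size depends only on $n$ and $k$. Over any field, including the binary one, every recoverable pattern is repaired with $O(\sqrt{\alpha})$ extra symbols, for fixed $n$ and $k$. For losses $e_1\ge\dots\ge e_n$ with sum $E$, the optimal bandwidth is $\sum_{i\le k}\max\{e_i,E/(n-k)\}$. Two further results concern linear codes with linear repair. With $n-k\ge2$ fixed, optimal repair of even a small fixed fraction of each node forces the node size of an MDS code to be exponential in $k$. When at most $\alpha$ symbols are lost in total, we determine the whole exact-repair trade-off between storage and bandwidth.
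\end{abstract}

\section{Introduction}
A file cached at the wireless edge is commonly spread over $n$ nodes with a maximum distance separable (MDS) code, so that any $k$ nodes can serve it. When cached data is lost, the nodes should restore it among themselves with as few transmissions as possible. Dimakis et al.~\cite{dimakis} found the trade-off between storage and this \emph{repair bandwidth} for the complete failure of one node. Their result concerns \emph{functional} repair, which lets the code change with every repair. One would prefer \emph{exact} repair, which restores the lost symbols themselves, but it can be strictly more expensive~\cite{tian433}.

Gerami, Xiao and Skoglund~\cite{gerami} considered nodes that lose only some of their packets and communicate by broadcast. They gave a cut-set lower bound, and an optimal exact-repair code for a special scenario. Mital, Kralevska, Ling and G\"und\"uz~\cite{mital18} studied the whole functional-repair trade-off when $r$ nodes each keep a fraction $\rho$ of their contents and only the other nodes transmit. They gave an exact-repair code for one example with four nodes. Their later work~\cite{mital21} has general constructions, but these use functional repair and succeed with high probability in each round.

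These works leave a basic question open: can one fixed code be restored exactly, at the cut-set bound, whatever is lost? For complete failures at minimum storage, interference alignment gives a positive answer~\cite{cadambe,yebarg}. Partial failures raise new difficulties. The losses are unequal and occur in arbitrary positions. More than $n-k$ nodes may be damaged at once, so damaged nodes must serve as helpers. Moreover, the symbols that a helper has lost may be the very ones that an alignment scheme asks it to combine.

Our main result, Theorem~\ref{thm:main}, answers the question at minimum storage. One linear MDS code repairs every loss pattern exactly, with every allocation of transmissions to nodes that the cut-set bound permits. Thus nonlinear coding, interaction and functional repair give no gain. The statement is exact for large fields and packets of a fixed size, and holds for all recoverable patterns up to $O(\sqrt\alpha)$ symbols over any field. It extends to larger storage as long as no node retains more than $1/k$ of the file. The proof has three ingredients. A random change of basis in each node makes the positions of the erasures irrelevant and lets us take convex combinations of repair schemes. The cut-set polytope turns out to have only one type of nontrivial vertex. Finally, every such vertex can be attained by a code of Ye and Barg~\cite{yebarg}, once their repair scheme is extended to restore additional, lightly damaged nodes at no cost.

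The nodes in this construction are exponentially large. For complete failures, Alrabiah and Guruswami~\cite{ag} showed that linear codes cannot avoid this. One might hope that small losses are easier. Theorem~\ref{thm:size} shows that optimal linear repair of a fraction $1-\rho$ of each node of an MDS code already requires $\alpha\ge m^{(1-\rho)(k-1)/(6m)}$, where $m=n-k\ge2$ and $k\ge2$.

For complete failure of one node, Tian~\cite{tian} recently proved that cascade codes~\cite{cascade} give the optimal linear exact-repair trade-off. Adapting his method, Theorem~\ref{thm:curve} determines the linear trade-off when at most one node's worth of symbols is lost, however the losses are scattered. This includes the exact-repair version of the problem of~\cite{mital18} for $r=1$ and every $\rho<1$.

Partial failure is related to clustered storage. Prakash, Abdrashitov and M\'edard~\cite{prakash} stack MDS and regenerating codes and mix them inside each cluster, and our change of basis builds on that idea. Their setting and its extensions~\cite{abdrashitov,zhou} treat repair within one cluster at a time, with help from intact clusters. Partial repair of a single node over a graph appears in~\cite{patra}.

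\textbf{\textit{Notations}}. We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $0^0=1$. For a vector $e$ and a set $\cT\subseteq[n]$, we put $e(\cT)=\sum_{j\in\cT}e_j$ and $\cT^c=[n]\setminus\cT$.

\section{System Model}
Let $n>k\ge1$ and $m=n-k$. A file of $M$ symbols of $\F_q$ is encoded so that node $j$ stores $x_j\in\F_q^\alpha$ and any $k$ nodes determine the file. Put
\[
\lambda=\alpha-M/k\ge0 .
\]
The code is MDS when $\lambda=0$. This is the minimum-storage point.

A \emph{pattern} erases a set $\cE_j\subseteq[\alpha]$ of $e_j$ symbols from each node $j$, and is known to all nodes. It is \emph{recoverable} if the surviving symbols of all nodes together determine the file. In a \emph{protocol}, the nodes broadcast without errors, in an order fixed by the pattern. Each transmitted symbol is a function of the sender's surviving symbols and of the earlier broadcasts. The protocol is \emph{linear} if all these functions are linear. The \emph{load} $\beta_j$ is the number of symbols sent by node $j$, and the \emph{repair bandwidth} is $\gamma=\sum_j\beta_j$.

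Repair is \emph{exact} if each node recovers its erased symbols from its own surviving symbols and the broadcasts. It is \emph{functional} if each node computes from this information some new content, such that any $k$ nodes again determine the file. Exact repair can be repeated indefinitely, so it suffices to consider one round.

\subsection{Check spaces}
A \emph{check} of a linear code is a tuple $h=(h_1,\dots,h_n)$ with $\sum_j\langle h_j,x_j\rangle=0$ for all codewords. A \emph{check space} is a linear space $R$ of checks. We write $\pi_jh=h_j$, and $f_R(\cT)$ for the dimension of the projection of $R$ on the nodes in $\cT$.

\begin{definition}
A check space $R$ \emph{supports} a pair $(e,v)$ of real vectors if $f_R(\cT)\ge e(\cT)$ for all $\cT\subseteq[n]$ and $f_R(\{j\})\le v_j$ for all $j$.
\end{definition}

Several codes, called \emph{stripes}, can be stored side by side. If one check space is chosen for each stripe, their direct sum supports the sum of the pairs that they support.

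\begin{proposition}\label{prop:checks}
(a) If $R$ projects onto the erased coordinates, a linear protocol repairs the pattern exactly with loads $f_R(\{j\})-e_j$.

(b) Suppose that only node $i$ is damaged and a linear protocol repairs it exactly with loads $\beta_j$. Then there is a check space $R_i$ of dimension $e_i$ on which $\pi_i$ is injective, with $\dim\pi_jR_i\le\beta_j$ for $j\ne i$.
\end{proposition}
\begin{proof}
(a) The vectors of $\pi_jR$ that vanish on $\cE_j$ form a space $B_j$ of dimension $f_R(\{j\})-e_j$. Node $j$ broadcasts $\langle b,x_j\rangle$ for $b$ in a basis of $B_j$, which involves no erased symbol. For an erased symbol of node $i$, take $h\in R$ equal to $1$ at that coordinate and $0$ at all other erased coordinates. Then $h_j\in B_j$ for $j\ne i$, so this symbol is the only term of $\sum_j\langle h_j,x_j\rangle=0$ unknown to node $i$.

(b) By subtracting earlier broadcasts, we may assume that each broadcast is a linear function of the sender's surviving symbols. Each erased symbol is then a linear combination of the broadcasts and the surviving symbols of node $i$. This gives $e_i$ checks, and $R_i$ is their span.
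\end{proof}

Writing each $x_j$ in a new basis changes neither the reconstruction property nor the functions $f_R$. The next proposition is a quantitative form of Rado's theorem~\cite{rado} that holds for all patterns at once.

\begin{proposition}\label{prop:mix}
Let $t\ge0$ be an integer with $q^{(t+1)^2}>2^{6n\alpha}$. Given a linear code and a list of at most $2^{2n\alpha}$ check spaces, the bases of the nodes can be chosen so that, for every pattern and every listed $R$, the projection of $R$ on the erased coordinates has dimension at least
\[
\min_{\cT\subseteq[n]}\{f_R(\cT)+e(\cT^c)\}-nt .
\]
\end{proposition}
\begin{proof}
Let $\psi$ be a linear map of rank $z$ on $\F_q^\alpha$, and let $K$ be a uniformly random subspace of dimension $u$. We claim that
\begin{equation}\label{eq:prob}
\Pr[\dim\psi(K)<\min\{u,z\}-t]\le16\,q^{-(t+1)^2}.
\end{equation}
Put $s=\min\{u,z\}-t-1$, which we may assume nonnegative. There are at most $4q^{s(z-s)}$ subspaces of dimension $s$ in $\im\psi$. The images of $u$ independent uniform vectors therefore lie in one of them with probability at most $4q^{-(z-s)(u-s)}\le4q^{-(t+1)^2}$. The vectors are linearly independent with probability more than $1/4$, and conditioned on this they span a uniform $K$. This proves~\eqref{eq:prob}.

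Choose the $n$ bases independently and uniformly, and fix $R$ and a pattern. Let $K_j$ be the span of the basis vectors of node $j$ indexed by $\cE_j$. Define $\varphi_j:\F_q^\alpha\to R^*$ by $\varphi_j(x)(h)=\langle h_j,x\rangle$. For $\cT\subseteq\{j+1,\dots,n\}$ let
\[
g_j(\cT)=\dim\Big(\sum_{i\le j}\varphi_i(K_i)+\sum_{i\in\cT}\im\varphi_i\Big).
\]
Then $g_0=f_R$, and $g_n(\emptyset)$ is the dimension to be bounded. Condition on $K_1,\dots,K_{j-1}$ and apply~\eqref{eq:prob} to $\varphi_j$ modulo the space that defines $g_{j-1}(\cT)$. Except with probability $16q^{-(t+1)^2}$,
\[
g_j(\cT)\ge\min\{g_{j-1}(\cT)+e_j,\ g_{j-1}(\cT\cup\{j\})\}-t .
\]
There are at most $2^{2n\alpha}2^{n\alpha}2^n\le2^{6n\alpha}/16$ choices of $R$, the pattern and $(j,\cT)$. Hence for some bases all these inequalities hold, and iterating them gives the result.
\end{proof}

\section{Storage-Bandwidth Trade-off for Exact Partial Repair}

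\subsection{One code for all patterns}
The cut-set bound, which in essence goes back to~\cite{gerami}, reads
\begin{equation}\label{eq:cut}
\sum_{i\in\cS}(\alpha-e_i)+\sum_{j\notin\cS}\min\{\beta_j,\alpha-e_j\}\ge M
\qquad\text{for all }\cS\subseteq[n],\ |\cS|=k .
\end{equation}

\begin{theorem}\label{thm:main}
Every code and protocol that repair a pattern, exactly or functionally, satisfy~\eqref{eq:cut}. Conversely, there is an integer $c=c(n,k)$ with the following property. For every field $\F_q$ and all positive multiples $M/k\le\alpha$ of $c$, there is one linear code such that, for every pattern with all $e_j\ge\lambda$ and all nonnegative integers $\beta_j$ satisfying~\eqref{eq:cut}:
\begin{enumerate}
\item[(a)] if $q>2^{6n\alpha}$ and all $e_j,\beta_j$ are multiples of $c$, a linear protocol repairs the pattern exactly with loads at most $\beta_j$;
\item[(b)] for any $q$, if the pattern is recoverable, a linear protocol repairs it exactly with loads at most $\beta_j+c+n\sqrt{6n\alpha}$.
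\end{enumerate}
For MDS codes, $\lambda=0$ and the condition $e_j\ge\lambda$ always holds.
\end{theorem}

\begin{proof}
Suppose we know the surviving symbols of $\cS$ and, for each $j\notin\cS$, either its $\beta_j$ transmissions or its $\alpha-e_j$ surviving symbols. We can then simulate the protocol, compute the repaired contents of $\cS$, and recover the file. There are $q^M$ files, so~\eqref{eq:cut} holds. The construction takes three steps.

\emph{Step 1: the cut-set polytope.} Let $\cP$ be the set of $(e,v)\in\mathbb R^{2n}$ with
\[
0\le e_j\le v_j\le1\ \text{ for all }j,\qquad e([n])\le v(\cT)\ \text{ whenever }|\cT|=m .
\]
We claim that every vertex with $e\ne0$ has the following form. There are disjoint sets $\cH,\cG,\cD$ with $p=|\cH|\ge1$ and $d=|\cD|\ge k$ such that, for $\tau=p/(p+d-k)$,
\begin{equation}\label{eq:vertex}
e_j=1\text{ on }\cH,\qquad e_j=\tau\text{ on }\cG,\qquad e_j=0\text{ elsewhere},\qquad v_j\ge\tau\text{ on }\cG\cup\cD .
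\end{equation}

Let $\cT_0$ index $m$ smallest entries of $v$, and let $\theta$ be the largest of these entries. Since $e\ne0$, we have $\theta>0$. Consider perturbations of $(e,v,\theta)$ that preserve the relations $0\le e_j\le v_j\le1$, $v_j\le\theta$ on $\cT_0$, and $v_j\ge\theta$ off $\cT_0$. The perturbed point lies in $\cP$ if and only if $\sigma=v(\cT_0)-e([n])\ge0$. Call a nonzero direction \emph{free} if small moves along it, of both signs, preserve these relations. At a vertex there cannot be two independent free directions, because some combination of them would keep $\sigma$ constant. If there is one, then $\sigma=0$ and the direction changes $\sigma$.

Suppose $\theta<1$. For each value in $(0,1)$ that occurs in $(e,v,\theta)$, shifting all entries with that value is free. So all entries lie in $\{0,\theta,1\}$. Let $\cH=\{j:e_j=1\}$, $\cG=\{j:e_j=\theta\}$ and $\cD=\{j:e_j=0<v_j\}$. The remaining nodes have $v_j=0$ and belong to $\cT_0$. The other $p+|\cG|+d-k$ nodes of $\cT_0$ have $v_j=\theta$. Hence $\sigma=(p+d-k)\theta-p$. As $\sigma=0$ and $p+d-k\ne0$, we get $\theta=\tau$, $p\ge1$ and $d>k$.

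Suppose $\theta=1$. Now it is free to shift the entries of a single node that share a value in $(0,1)$, and this changes $\sigma$ with slope $0$ or $\pm1$. If such a shift existed, it would be the only one and would have slope $\pm1$. Then $\sigma$ would not be an integer, contradicting $\sigma=0$. So all entries are $0$ or $1$. With $\cH,\cD$ as before and $\cG=\emptyset$, we have $0\le\sigma=d-k$. This proves the claim.

\emph{Step 2: a base code for all vertices.} We use the array code of~\cite{yebarg}. Let $L=m!$ and $b=\lceil\log_2(nL)\rceil$. Choose distinct elements $z_{j,u}\in\F_{q^b}$ for $j\in[n]$, $u\in[L]$. Let $W$ be the algebra of functions $[L]^n\to\F_{q^b}$, and define $Z_j\in W$ by $Z_j(a)=z_{j,a_j}$. All differences $Z_i-Z_j$, $i\ne j$, are invertible. The base code is
\begin{equation}\label{eq:base}
\Big\{x\in W^n:\ \sum_jZ_j^sx_j=0\ \text{ for }0\le s<m\Big\}.
\end{equation}
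At each $a\in[L]^n$ these are Vandermonde equations, so the code is MDS. We regard it as an $\F_q$-linear code of node size $\ell=bL^n$, with $\langle h,x\rangle=\operatorname{Tr}\sum_ah(a)x(a)$. Every polynomial $Q\in W[X]$ of degree less than $m$ gives a check $(Q(Z_1),\dots,Q(Z_n))$.

We show that for every vertex $(e,v)$ of $\cP$ some check space supports $(\ell e,\ell v)$. For $e=0$ take $R=0$. Otherwise use~\eqref{eq:vertex}, write $\cH=\{i_1,\dots,i_p\}$, and put $s_u=d-k+u\in[m]$ for $u\in[p]$. Split $[L]$ into blocks of size $s_u$. Let $U_u$ be the subalgebra of functions that do not change when $a_{i_u}$ moves within its block. It contains $Z_j$ for every $j\ne i_u$, and interpolation on each block gives
\begin{equation}\label{eq:fill}
U_u+Z_{i_u}U_u+\dots+Z_{i_u}^{s_u-1}U_u=W .
\end{equation}
Let $U=U_1+\dots+U_p$. The spaces $U_u$ constrain different tensor factors of $W$, so
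\[
\dim W/U=\ell\prod_{u=1}^p\Big(1-\frac1{s_u}\Big)=\ell\,\frac{d-k}{p+d-k}.
\]
Thus $\dim U=\tau\ell$. Also, $U$ is closed under multiplication by $Z_j$ for $j\notin\cH$.

Let $R$ be spanned by the checks of the following two families of polynomials:
\begin{align}
&Q_0(X)\prod_{j\notin\cD\cup\{i_1,\dots,i_u\}}(X-Z_j), && u\in[p],\ Q_0\in U_u[X],\ \deg Q_0<s_u, \label{eq:fam1}\\
&w\prod_{j\notin\cH\cup\cD\cup\{i\}}(X-Z_j), && i\in\cG,\ w\in U. \label{eq:fam2}
\end{align}
Their degrees are at most $s_u-1+n-d-u=m-1$ and $n-p-d-1<m$, respectively. The first family is the successive repair of~\cite{yebarg}, and the second serves the nodes of $\cG$.

The checks~\eqref{eq:fam1} with index $u$ vanish outside $\cD\cup\{i_1,\dots,i_u\}$ and lie in $U_u$ on $\cD$. By~\eqref{eq:fill}, they take every value of $W$ at $i_u$. The checks~\eqref{eq:fam2} with index $i$ vanish outside $\cH\cup\cD\cup\{i\}$ and lie in $U$ on $\cD$. At $i$ they range over $U$, because multiplication by an invertible element that preserves $U$ permutes $U$. It follows that $f_R(\{j\})\le\ell v_j$ for all $j$.

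Moreover, $R$ projects onto $W^{\cH}\times U^{\cG}$. To reach a given target, first match its components on $\cG$ using~\eqref{eq:fam2}. Then match those at $i_p,\dots,i_1$, in this order, using~\eqref{eq:fam1}. Hence $f_R(\cT)\ge\ell e(\cT)$ for all $\cT$.

\emph{Step 3: the code.} We shall take $c$ to be a multiple of $n(2n+1)\ell$. Store $N=M/(k\ell)$ stripes of the base code, and append $\lambda$ zeros to every node. Consider $(e,\beta)$ as in the theorem, and replace $\beta_j$ by $\min\{\beta_j,\alpha-e_j\}$. Put $e'_j=e_j-\lambda$ and $v'_j=e'_j+\beta_j$. Then $0\le e'_j\le v'_j\le N\ell$, and~\eqref{eq:cut} says $e'(\cS)\le\beta(\cS^c)$, that is,
\begin{equation}\label{eq:cut2}
e'([n])\le v'(\cS^c)\qquad\text{for all }|\cS|=k .
\end{equation}
So $(e',v')/(N\ell)\in\cP$. By Carath\'eodory's theorem,
\[
(e',v',N\ell)=\sum_aN_a\,\ell\,(e^a,v^a,1),\qquad N_a\ge0,
\]
for at most $2n+1$ affinely independent vertices $(e^a,v^a)$. There are finitely many vertices, and they are rational. By Cramer's rule we can choose $c=c(n,k)$ so that the $N_a$ are integers whenever all entries on the left are multiples of $c$.

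Use the check space of vertex $a$ on $\lfloor N_a\rfloor$ stripes, with different stripes for different $a$, and add the checks stating that the appended symbols are zero. The resulting space $R$ satisfies
\[
f_R(\{j\})\le e_j+\beta_j,\qquad f_R(\cT)\ge e(\cT)-\eta ,
\]
where $\eta=0$ if the $N_a$ are integers, and $\eta=n(2n+1)\ell\le c$ in general.

List one such $R$ for each pair $(e,\beta)$. There are at most $(\alpha+1)^{2n}\le2^{2n\alpha}$ pairs. Choose bases by Proposition~\ref{prop:mix}, with $t=0$ if $q>2^{6n\alpha}$ and $t=\lfloor\sqrt{6n\alpha}\rfloor$ otherwise. This defines the code. For every pattern with losses $e$, the projection of $R$ on the erased coordinates has codimension at most $\eta+nt$. In case (a) it is onto, and Proposition~\ref{prop:checks}(a) applies. In case (b), recoverability means that the space of all checks projects onto the erased coordinates. So we can make $R$ project onto them by adding at most $\eta+nt$ checks, which increases each load by at most the same amount.
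\end{proof}

\begin{corollary}\label{cor:gamma}
Let $e'_j=e_j-\lambda\ge0$, ordered so that $e'_1\ge\dots\ge e'_n$, and let $E'=\sum_je'_j$. Repair is impossible if $E'>mM/k$. Otherwise every protocol has bandwidth at least
\begin{equation}\label{eq:gamma}
\gamma^*=\sum_{i=1}^k\max\Big\{e'_i,\ \frac{E'}{n-k}\Big\}.
\end{equation}
The code of Theorem~\ref{thm:main} attains $\gamma^*$ if $q>2^{6n\alpha}$ and the $e'_j$ are multiples of $mc$. For any $q$ it attains $\gamma^*+O(\sqrt\alpha)$ on every recoverable pattern, with a constant depending only on $n$ and $k$.
\end{corollary}
\begin{proof}
By~\eqref{eq:cut2}, the $m$ smallest entries of $v'$ sum to at least $E'$. In particular $E'\le mM/k$. Also, $\gamma\ge v'([n])-E'$ is at least the sum of the $k$ largest entries of $v'$. The $i$th largest of these is at least $E'/m$ and at least $e'_i$, which gives~\eqref{eq:gamma}.

Conversely, set $v'_i=\max\{e'_i,E'/m\}$ for $i\le k$. For $i>k$ choose $v'_i\in[e'_i,v'_k]$ with sum $E'$. This is possible since $\sum_{i>k}e'_i\le E'\le mv'_k$, and it can be done in multiples of $c$ if the $e'_j$ are multiples of $mc$. The loads $\beta=v'-e'$, rounded up if necessary, satisfy~\eqref{eq:cut}. Before rounding they sum to $\gamma^*$.
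\end{proof}

\subsection{The node size}
For an MDS code and a single node that loses $e=(1-\rho)\alpha$ symbols,~\eqref{eq:gamma} gives $\gamma^*=(n-1)e/m$.

\begin{theorem}\label{thm:size}
Let $k,m\ge2$ and $e=(1-\rho)\alpha\ge1$. Suppose that, in a linear MDS code, each node has some set of $e$ symbols whose erasure is repaired exactly by a linear protocol of bandwidth $(n-1)e/m$. Then
\[
\alpha\ge m^{(1-\rho)(k-1)/(6m)} .
\]
\end{theorem}
\begin{proof}
We first pass to invariant subspaces, as is standard for complete failures~\cite{twb}. Take $R_i$ from Proposition~\ref{prop:checks}(b). A check of an MDS code is determined by any $m$ of its components. So any $m$ of the $n-1>m$ numbers $\dim\pi_jR_i$, $j\ne i$, sum to at least $e$. Their total is at most $(n-1)e/m$, so they all equal $s=e/m$.

Let $V=\F_q^\alpha$. Parametrize the checks by their last $m$ components $u_1,\dots,u_m\in V$, so that $h_j=\sum_pA_{pj}u_p$ for $j\le k$. The maps $A_{pj}$ are invertible by the MDS property. After a change of basis in each $u_p$, we have $A_{pk}=I$. For $i<k$, the space $R_i$ has dimension $ms$ and each of its $m$ projections has dimension $s$, so it is a product $\prod_pV_{ip}$. For $j\in[k]\setminus\{i\}$, the space $\sum_pA_{pj}V_{ip}$ has dimension $s$, so its summands coincide. Taking $j=k$ shows that $V_{ip}=V_i$ does not depend on $p$. Thus, for $i,j<k$, the invertible maps $B_{pj}=A_{1j}^{-1}A_{pj}$ satisfy
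\begin{equation}\label{eq:inv}
B_{pj}V_i=V_i\quad(j\ne i),\qquad B_{1i}V_i+\dots+B_{mi}V_i\ \text{ is a direct sum}.
\end{equation}

Following~\cite{ag}, let $I_i$ be the algebra of linear maps of $V$ that preserve $V_1,\dots,V_i$, for $0\le i<k$. The argument of~\cite{ag} tracks $\dim I_i$ and relies on the direct sum in~\eqref{eq:inv} being all of $V$, which fails here. We use a finer quantity. For a subspace $U\subseteq V$, let $r_i(U)$ be the dimension of the space of restrictions to $U$ of maps in $I_i$. For real $x>0$ put
\[
\phi_i(x)=\min_U\{r_i(U)+x\codim U\},\qquad G_i(x)=\frac{\phi_{i-1}(x)-\phi_i(x)}x\ge0 .
\]

Fix $i\in[k-1]$. Let $U_x$ attain the minimum in $\phi_{i-1}(x)$, and put $\omega(x)=\dim(U_x\cap V_i)$. If $x<1/\alpha$, then $U_x=0$, because $r_{i-1}(U)\ge1$ for $U\ne0$. If $x>\alpha$, then $U_x=V$, because $r_{i-1}(V)-r_{i-1}(U)\le\alpha\codim U$. So $\omega(x)=0$ for small $x$ and $\omega(x)=s$ for large $x$.

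Let $x=my$ and $P=U_x\cap V_i$. Let $Y$ be the space of restrictions to $P$ of maps in $I_{i-1}$, and let $Y_0\subseteq Y$ consist of those with image in $V_i$. By~\eqref{eq:inv}, $B_{pi}\in I_{i-1}$, and the $m$ spaces $B_{pi}Y_0\subseteq Y$ are independent. Hence
\[
r_i(P)\le\dim Y_0\le(\dim Y)/m .
\]
We evaluate $\phi_i$ at two subspaces. First, the restrictions of $I_{i-1}$ to $U_x$ map onto $Y/Y_0$, and those of $I_i$ map to zero. Using $U_x$ in $\phi_i(x)$ therefore gives
\[
xG_i(x)\ge\dim Y-\dim Y_0\ge\tfrac12\dim Y .
\]
Second, $r_i(U_y+P)\le r_{i-1}(U_y)+(\dim Y)/m$ and $\dim(U_y+P)\ge\dim U_y+\omega(x)-\omega(y)$. Using $U_y+P$ in $\phi_i(y)$ gives
\[
G_i(y)\ge\omega(x)-\omega(y)-(\dim Y)/x .
\]
Together these yield $G_i(y)+2G_i(my)\ge\omega(my)-\omega(y)$. Summing along $y=y_0m^j$, $j\in\mathbb Z$, we get $\sum_jG_i(y_0m^j)\ge s/3$. Integrating over $y_0\in[1,m)$ against $dy_0/y_0$ gives
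\[
\int_0^\infty G_i(x)\,\frac{dx}x\ge\frac s3\ln m .
\]
Finally, $\phi_0(x)\le\min\{\alpha^2,\alpha x\}$ and $\phi_{k-1}(x)\ge\min\{1,\alpha x\}$. Summing over $i$,
\[
(k-1)\frac s3\ln m\le\int_0^\infty\frac{\min\{\alpha^2,\alpha x\}-\min\{1,\alpha x\}}{x^2}\,dx=2\alpha\ln\alpha .
\]
Substituting $s=(1-\rho)\alpha/m$ completes the proof.
\end{proof}

\begin{remark}
For fixed $m$, the linear dependence of the exponent on $(1-\rho)n$ is correct. If $1-\rho=1/N$ with $N\in[n]$, then $\alpha=Nm^{\lceil n/N\rceil}$ suffices over a large field. Divide the nodes into $N$ groups of size at most $\lceil n/N\rceil$. For each group take a stripe~\eqref{eq:base} on the index set $[m]^{\lceil n/N\rceil}$, in which each node of the group has its own coordinate and the other $Z_j$ are constants. For $i$ in the group, use~\eqref{eq:fam1} with $\cH=\{i\}$ and $\cD=[n]\setminus\{i\}$. Then apply Propositions~\ref{prop:mix} and~\ref{prop:checks}(a).
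\end{remark}

\subsection{The whole trade-off for at most $\alpha$ lost symbols}
Theorem~\ref{thm:main} treats $\lambda>0$ only when every node is damaged. We now allow any storage and any pattern with at most $E\le\alpha$ erasures in total. Consider the tuples $(M,\alpha,E,\gamma)$ for which a linear code, over some finite field, repairs all such patterns exactly by linear protocols of bandwidth at most $\gamma$. A tuple is \emph{linearly achievable} if it is a limit of positive multiples of these.

Let $k\ge2$, and for $0\le\mu\le k$ put
\[
a_\mu=\sum_{s=0}^\mu\binom ks(m-1)^{\mu-s},\qquad b_\mu=\sum_{s=1}^\mu\binom{k-1}{s-1}(m-1)^{\mu-s}.
\]
Then $a_\mu-mb_\mu=\binom{k-1}\mu$, and $b_\mu/a_\mu$ increases strictly from $0$ to $1/m$, as the proof below also shows. Over a sufficiently large field, the cascade code of mode $\mu\in[k]$ is a linear code with node size $a_\mu$ and file size $ka_\mu-\binom k{\mu+1}$. It repairs any complete failure of one node exactly, with $b_\mu$ symbols from each other node~\cite{cascade}. For $\mu=0$, the code that stores one zero in each node has these parameters.

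Let $D(E,\beta)$ be the function that equals $\binom k{\mu+1}$ at $(a_\mu,b_\mu)$, is linear on the cone spanned by any two consecutive such points, and vanishes for $\beta\ge E/m$.

\begin{theorem}\label{thm:curve}
Let $k\ge2$, $M>0$, $\gamma\ge0$ and $0<E\le\alpha$. The tuple $(M,\alpha,E,\gamma)$ is linearly achievable if and only if
\begin{equation}\label{eq:curve}
M\le k\alpha-D\Big(E,\frac\gamma{n-1}\Big).
\end{equation}
The condition is necessary even if only patterns confined to one node must be repaired.
\end{theorem}
\begin{proof}
Put $\beta=\gamma/(n-1)$.

\emph{Achievability.} By continuity and scaling, we may assume that $\beta\le E/m$, that $\alpha$ is an integer, and that $(E,\beta)$ is a nonnegative integer combination of two consecutive points $(a_\mu,b_\mu)$. Store the corresponding cascade codes side by side with $\alpha-E$ Reed--Solomon stripes. This code has file size $k\alpha-D(E,\beta)$. By Proposition~\ref{prop:checks}(b), for each $i$ it has a check space $R_i$ of dimension $E$ that is injective on node $i$ and has rank at most $\beta$ on each other node.

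Take $N+n$ stripes of this code. Given losses with $\sum_ie_i\le NE$, use $R_i$ on $\lceil e_i/E\rceil$ stripes, with different stripes for different $i$. The direct sum $R$ satisfies $f_R(\cT)\ge e(\cT)$ and
\[
\sum_j\big(f_R(\{j\})-e_j\big)\le(N+n)\gamma+nE .
\]
Extend the field, apply Proposition~\ref{prop:mix} with $t=0$ and then Proposition~\ref{prop:checks}(a), and let $N\to\infty$.

\emph{Converse.} For $E=\alpha$ this is the theorem of~\cite{tian}. That theorem does not cover $E<\alpha$, because a helper's transmissions need not lie in the part of it that the other nodes can rebuild. We apply its Vandermonde lifting to check spaces instead. Steps 1 and 3 below are versions of~\cite[Lemmas 2 and 3]{tian}.

Let $R_i$ be given by Proposition~\ref{prop:checks}(b) for $E$ erasures in node $i$. Put $\delta=E-m\beta$ and $D_0=k\alpha-M\ge0$. The checks supported on any $k$ nodes form a space of dimension $D_0$. Below, averages are over a uniform $k$-set $\cS$ and a uniform $j\notin\cS$. For $i\in\cS$, the checks of $R_i$ that vanish off $\cS$ form a space of dimension at least $E-\sum_{j\notin\cS}\dim\pi_jR_i$. Averaging gives $D_0\ge\delta$. This proves~\eqref{eq:curve} on the cone of modes $k-1$ and $k$.

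Extend the field if necessary, and fix distinct scalars $z_1,\dots,z_n$. For a family $X=(X_i)$ of subspaces of one space, let
\[
K_\mu(X,\cA)=\Big\{(x^i)\in\prod_{i\in\cA}X_i:\ \sum_{i\in\cA}z_i^px^i=0\ \text{ for }0\le p<\mu\Big\}.
\]
Let $\Phi_\mu$ and $\Psi_\mu$ be the average dimensions of $K_\mu(R,\cS)$ and $K_\mu(R,\cS\cup\{j\})$, where $R=(R_i)$. Then $\Delta_\mu=\Psi_\mu-\Phi_\mu\ge0$ is the average dimension of the projection of $K_\mu(R,\cS\cup\{j\})$ on its $j$th component. All three vanish for $\mu>k$.

\emph{Step 1.} Let $Y_i=\pi_jR_i$ and $s\ge1$. On $K_{s-1}(Y,\cS)$ consider the map $y\mapsto\sum_iy^i/(z_i-z_j)$. Dividing each $y^i$ by $z_i-z_j$ identifies its kernel with $K_s(Y,\cS)$. If $x\in K_s(R,\cS\cup\{j\})$, the tuple $y^i=(z_i-z_j)\pi_jx^i$ lies in its domain and is mapped to $-\pi_jx^j$. Since $\pi_j$ is injective on $R_j$, the average of $\dim K_{s-1}(Y,\cS)-\dim K_s(Y,\cS)$ is at least $\Delta_s$. So the average of $\dim K_\mu(Y,\cS)$ is at least $\sum_{s>\mu}\Delta_s$. For $\mu=0$ this gives
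\begin{equation}\label{eq:budget}
\sum_{s\ge1}\Delta_s\le k\beta .
\end{equation}

\emph{Step 2.} The map $x\mapsto(\sum_iz_i^px^i)_{0\le p<\mu}$ on $\prod_{i\in\cS}R_i$ has average rank $kE-\Phi_\mu$. The projection of its image on a node $j\notin\cS$ has dimension $\sum_{i\in\cS}\dim Y_i-\dim K_\mu(Y,\cS)$. The part of the image that vanishes on all $m$ such nodes has dimension at most $\mu D_0$. By Step 1,
\begin{equation}\label{eq:rank}
k\delta-\mu D_0\le\Phi_\mu-m\sum_{s>\mu}\Delta_s .
\end{equation}

\emph{Step 3.} Let $\mu\ge1$, $|\cA|=k+1$ and $K=K_\mu(R,\cA)$. Let $Z$ multiply the $i$th component by $z_i$. The space $K+ZK+\dots+Z^\mu K$ lies in the product of the $k+1$ projections of $K$. For $p\in[\mu]$, the map $x\mapsto\sum_iz_i^{\mu-p}x^i$ vanishes on $K+\dots+Z^{p-1}K$ and has rank $\dim K-\dim K_{\mu+1}(R,\cA)$ on $Z^pK$. Averaging,
\[
(k+1)\Delta_\mu\ge\Psi_\mu+\mu(\Psi_\mu-\Psi_{\mu+1}).
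\]
Dividing by $\mu(\mu+1)$ and telescoping bounds $\Psi_\mu/\mu$. With~\eqref{eq:rank} we obtain
\begin{equation}\label{eq:lp}
k\delta-\mu D_0\le\sum_{s\ge\mu}\frac{\mu(k+1)}{s(s+1)}\Delta_s-\Delta_\mu-m\sum_{s>\mu}\Delta_s .
\end{equation}

\emph{Step 4.} Put $w_{-1}=0$ and $w_s=b_s/\binom{k-1}s$ for $0\le s<k$, so that $b_s/a_s=w_s/(1+mw_s)$. From $b_s=(m-1)b_{s-1}+\binom{k-1}{s-1}$ we get
\begin{equation}\label{eq:rec}
(k-s)w_s-(m-1)s\,w_{s-1}=s\qquad(0\le s<k).
\end{equation}
Hence $w_s=\sum_{u\ge1}(m-1)^{u-1}\prod_{i=0}^{u-1}\chi(s-i)$, where $\chi(x)=x^+/(k-x^+)$. The function $\chi$ is nonnegative, nondecreasing and convex, and sums and products preserve these properties. So $(s+1)w_s$ is convex on $-1\le s<k$. The formula also shows that $w_s$ increases strictly for $s\ge0$. Define
\[
A_s=(s+1)w_s-sw_{s-1},\qquad y_s=A_s-A_{s-1}\ge0,\qquad B_s=\sum_{\mu=1}^s\mu y_\mu=s(s+1)(w_s-w_{s-1}).
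\]
Fix $\nu\in[k-1]$ and add the inequalities~\eqref{eq:lp} for $\mu\in[\nu]$ with weights $y_\mu$. For $s\le\nu$, the coefficient of $\Delta_s$ is
\[
(k+1)(w_s-w_{s-1})-A_s-(m-1)A_{s-1}=1,
\]
by~\eqref{eq:rec} at $s$ and $s-1$. For $s>\nu$ it is
\[
\frac{(k+1)B_\nu}{s(s+1)}-mA_\nu\le\frac{(k+1)B_\nu}{\nu(\nu+1)}-mA_\nu=1-(m-1)y_\nu\le1 .
\]
By~\eqref{eq:budget}, therefore, $B_\nu D_0\ge k(A_\nu\delta-\beta)$, where $B_\nu>0$. At mode $\mu<k$ we have $\beta=w_\mu\delta$ and $D=k\delta/(\mu+1)$. Since $A_\nu-B_\nu/(\mu+1)=w_\mu$ for $\mu\in\{\nu-1,\nu\}$, this linear inequality is tight at modes $\nu-1$ and $\nu$. It thus gives $D_0\ge D(E,\beta)$ on their cone.
\end{proof}

\section{Special Cases}
The bandwidths in the first three examples are attained in the sense of Corollary~\ref{cor:gamma}.

\begin{example}\normalfont
Let $\alpha=M/k$, and let $r$ nodes each lose $e=(1-\rho)\alpha$ symbols. Then
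\[
\gamma^*=\begin{cases}
r(n-r)e/m,&r\le\min\{k,m\},\\
ke,&k\le r\le m,\\
kre/m,&m\le r\le m\alpha/e .
\end{cases}
\]
The first line is the functional minimum-storage bandwidth of~\cite{mital18}, now attained by exact repair. For $n=4$, $k=3$, $r=2$ and $\rho=1/2$, the value $\gamma=M$ obtained from~\cite{gerami} is reported in~\cite{mital18} to be infeasible at $\alpha=M/3$. The reason is that damaged nodes are silent in~\cite{mital18}. If they may transmit, the loads $(\alpha/2,\alpha/2,\alpha,\alpha)$ satisfy~\eqref{eq:cut}, and exact repair with $\gamma=M$ is possible.
\end{example}

\begin{example}\normalfont
Let $n=6$, $k=3$, $\alpha=M/3$ and $e=(\alpha,\alpha/2,0,0,0,0)$. Then $\gamma^*=2\alpha$, with load $\alpha/2$ on each of the four intact nodes. This is also the least that these four nodes could send to repair node~1 alone, so node~2 is restored for free. It is the vertex~\eqref{eq:vertex} with $\cH=\{1\}$ and $\cG=\{2\}$.
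\end{example}

\begin{example}\normalfont
Suppose every node keeps a fraction $\rho>0$ of its symbols. For every $\alpha\ge\max\{M/k,M/(n\rho)\}$, the optimal bandwidth is
\[
\gamma^*=\frac n{n-k}\,(M-k\rho\alpha)^+ .
\]
Indeed, Corollary~\ref{cor:gamma} applies with $e'_j=M/k-\rho\alpha$ when this is nonnegative, and otherwise the nodes can discard the excess. So for $r=n$, exact and functional repair have the same trade-off at all storage levels.
\end{example}

\begin{example}\normalfont
Let $n=4$, $k=3$, $r=1$, $E=(1-\rho)\alpha$ and $\gamma=3E/2$. Functional repair allows $M=3\alpha-E/2$~\cite{mital18}. By Theorem~\ref{thm:curve}, linear exact repair allows only $M=3\alpha-2E/3$. Thus the gap persists, for linear codes, however small the lost fraction is.
\end{example}

\section{Results and discussion}
Formula~\eqref{eq:gamma} shows how the distribution of the losses matters for an MDS code. A total of $E$ lost symbols costs $kE/(n-k)$ transmissions as long as no node loses more than $E/(n-k)$. Each symbol by which one of the $k$ worst nodes exceeds this level costs one more transmission. When $k<n-k$, well-spread losses are repaired with fewer transmissions than there are lost symbols.

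The results have several limitations. The bases in Proposition~\ref{prop:mix} are chosen at random, once, when the code is designed, and we have not given them explicitly. Helpers may have to read all their surviving symbols, and the cost of announcing the pattern is not counted. The constant $c$ is at least $(m!)^n$ and has not been optimized. Theorems~\ref{thm:size} and~\ref{thm:curve} are proved only for linear codes and protocols. Finally, we have not determined the exact-repair trade-off for $\lambda>0$ when more than $\alpha$ symbols are lost while some node retains more than $M/k$. That range contains the interior of the trade-off for several complete failures.

\section{Conclusion}
At minimum storage, exact broadcast repair of partial failures is as efficient as functional repair, and one code serves all loss patterns and all load allocations. This holds exactly for packets over large fields, and up to $O(\sqrt\alpha)$ symbols for recoverable patterns over any field. For linear repair with a fixed number $m\ge2$ of parities, the price is a node size exponential in the code length, even when only a small fixed fraction of a node is lost. Above minimum storage, the optimal bandwidth is now known when no node retains more than $1/k$ of the file and, for linear codes, when at most one node's worth of symbols is lost.

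\end{document}
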